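# Uniform-in-Time Weak Error of Discretized Diffusions without Strong Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization guarantees for a discretized diffusion rest on a weak error bound that holds for every number of steps. Toulis derived such a bound from the strong local error and asked whether strong error can be avoided. We show that it can, and we find the optimal exponent. We assume Lipschitz coefficients, an exponentially decaying $L^1$-Wasserstein rate and a Lipschitz objective. The noise may be state-dependent and degenerate. Consider a discretization with step size $\eta$ and bounded first moments, whose increments have bounded kurtosis, the correct mean up to $O(\eta^{3/2})$ and the correct covariance up to $O(\eta^2)$. For small $\eta$, its weak error is $O(\sqrt\eta\,\log^3(1/\eta))$ uniformly in time. The exponent $1/2$ cannot be raised, even if any fixed number of moments is matched exactly. To our knowledge, the best earlier exponent for degenerate Lipschitz coefficients and two or three matching moments was $1/4$, on finite time intervals. The result yields an optimization bound for discretizations driven by non-Gaussian noise and stochastic gradients.

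# Chapter 1. Introduction

## 1.1 Diffusions and Optimization

A non-convex function $f$ can be approximately minimized by running a diffusion $Z_t$ whose invariant measure is proportional to $e^{-\gamma f}$ [EMS18]. What is actually run is a chain $X_n$ with step size $\eta$. We therefore need to bound $|Ef(X_N)-Ef(Z_{N\eta})|$ independently of $N$.

Theorem 1 of [Tou19] gives the bound $O(\eta^k)$ for Lipschitz $f$. It assumes Wasserstein decay, bounded moments, and strong local error $O(\eta^{k+1})$. The last assumption is restrictive. For the Euler discretization with state-dependent noise it generally holds only with $k=0$, so the bound does not tend to zero. If the Gaussian vectors are replaced by random signs, it fails even for $k=0$. The conclusion of [Tou19] leaves open whether strong error can be dispensed with.

## 1.2 Earlier Work

Classical long-time weak error bounds require several derivatives of the coefficients and control of higher derivatives of the semigroup [Tal90, EMS18, CDO21]. Mean-square analysis [LWME19] requires a scheme that follows a Brownian path. Uniform ellipticity allows much better accuracy for particular algorithms: Wasserstein error $O(\eta\log(1/\eta))$ for the Gaussian Euler scheme with $C^4$ coefficients [PP23], and even exact simulation [BJL26]. For non-Gaussian, state-dependent elliptic noise, [CYBJ20] obtains long-time convergence with exponent $1/8$.

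The closest results we know without ellipticity or smoothness use Krylov's regularization method [Kry00, DJ13, PR20]. They concern finite time intervals and also cover controlled diffusions. For an uncontrolled diffusion and noise sharing $r$ moments with the Gaussian, the method gives the exponent $(r-1)/(2r+2)$. This is $1/6$ for $r=2$ and $1/4$ for $r=3$, and it approaches $1/2$ only as $r\to\infty$. Coupling the noise over blocks of one fixed length also stops at $1/4$.

## 1.3 Summary of Contributions

Throughout, the coefficients and $f$ are Lipschitz, and ellipticity is not assumed.

1. (Chapter 5) We couple the Euler recursion driven by martingale noise, with identity conditional covariance and bounded conditional fourth moments, to the Gaussian recursion. The error on a bounded time interval is $O(\sqrt\eta\log^3(1/\eta))$.
2. (Chapter 6) Under Wasserstein decay and bounded first moments, we obtain this rate for all times from the mean, covariance and kurtosis of one step. We also show that the exponent is optimal.
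3. (Chapter 7) For a dissipative diffusion targeting the Gibbs measure of a smooth $f$, we deduce an optimization error bound.

Our theorem recovers the rate of [Tou19, Theorem 1] for $k\le1/2$. For $k>1/2$ the rate in [Tou19] is better, and Proposition 3 shows that matching moments cannot deliver it.

## 1.4 Layout

Chapter 2 fixes notation, and Chapter 3 states the local conditions. Chapter 4 proves the Gaussian estimates used in the coupling. Chapters 5–7 contain the results above, and Chapter 8 lists open questions.

# Chapter 2. Preliminaries

## 2.1 Ito Diffusions

Let $dZ_t=b(Z_t)dt+\sigma(Z_t)dW_t$ in $\mathbb R^d$, where $\sigma(x)$ is a $d\times d$ matrix. Put $a=\sigma\sigma^T$, $P_tf(x)=E^xf(Z_t)$ and $V(x)=1+|x|$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\mathcal W_q$ for the Wasserstein distance. The Lipschitz constant of $f$ is $M_1(f)$. The letter $C$ denotes universal constants.

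**Condition 1.** *Lipschitz coefficients.* For some $L\ge1$, both $b$ and $\sigma$ are $L$-Lipschitz, and $|b(0)|,|\sigma(0)|\le L$.

**Condition 2.** *Wasserstein rate.* For some $K,m>0$ and all $x,y,t$,
$$\mathcal W_1(Z_t^x,Z_t^y)\le Ke^{-mt}|x-y|.$$

Condition 2 follows from uniform or distant dissipativity [EMS18]. It gives $M_1(P_tf)\le Ke^{-mt}M_1(f)$.

We use two standard inequalities. For any law $\mu$ on a Euclidean space and any $v>0$ [Tal96],
$$\mathcal W_2(\mu,N(0,vI))^2\le 2v\,\mathrm{KL}(\mu\,|\,N(0,vI)).\tag{2.1}$$
For an adapted matrix process $h$ and $q\ge2$ [Zak67],
$$\Big\|\int_0^th_s\,dW_s\Big\|_q^2\le q\int_0^t\|h_s\|_q^2\,ds.\tag{2.2}$$

## 2.2 The Euler Recursion

For $u=(u_1,\dots,u_n)\in(\mathbb R^d)^n$, define $\Phi_i=\Phi_i(x;u)$ by
$$\Phi_0=x,\qquad \Phi_i=\Phi_{i-1}+\eta b(\Phi_{i-1})+\sqrt\eta\,\sigma(\Phi_{i-1})u_i .$$
Write $S(u)=\sum_iu_i$. The remainder after the term linear in the noise is
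$$R_n(x;u)=\Phi_n(x;u)-x-\sqrt\eta\,\sigma(x)S(u).$$

Let $\mathcal M_n(\kappa)$ be the set of laws of sequences $\xi=(\xi_1,\dots,\xi_n)$ such that, given its predecessors, each $\xi_i$ has mean zero, covariance $I$, and $E|\xi_i|^4\le\kappa$. Necessarily $\kappa\ge d^2$. We put $\lambda=\kappa^{3/4}$.

**Lemma 1.** *Let $L=1$, $H=n\eta\le2$, and let $\xi$ have law in some $\mathcal M_n(\kappa)$. Put $U=\Phi_n(y;\xi)-\Phi_n(z;\xi)-(y-z)$. Then*
$$\|\Phi_n(x;\xi)-x\|_2\le C\sqrt H\,V(x),\qquad \|U\|_2\le C\sqrt H\,|y-z|,\qquad |EU|\le CH|y-z|.$$

**Proof** Each step multiplies $E|\Phi_i(y)-\Phi_i(z)|^2$ by at most $(1+\eta)^2+\eta$, so this quantity stays below $C|y-z|^2$. Hence $U$ is the sum of a drift term of $L^2$ norm at most $CH|y-z|$ and a martingale of $L^2$ norm at most $C\sqrt H|y-z|$. The first estimate follows in the same way from $|b|,|\sigma|\le V$. □

# Chapter 3. Weak Local Error

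## 3.1 Local Conditions

Our first condition involves only the law of one step. Let $(\mu_0(x),\Sigma_0(x))$ be the mean and covariance of $Z^x_\eta-x$. One may instead take $(\eta b(x),\eta a(x))$; the results hold for either choice.

**Condition 3.** *Weak local error and bounded kurtosis.* The chain is Markov. For some $k\in(0,1/2]$ and every starting point $x$, its increment $\Delta$ satisfies
$$|E\Delta-\mu_0(x)|\le C_0\eta^{1+k}V(x),\qquad \|\mathrm{Cov}\,\Delta-\Sigma_0(x)\|_{op}\le C_0\eta^{1+2k}V(x)^2,$$
$$E\langle v,\Delta-E\Delta\rangle^4\le\kappa_0\,(\mathrm{Var}\langle v,\Delta\rangle)^2\quad\text{for all }v\in\mathbb R^d.$$

We work with a more general condition, which does not require the Markov property. Write $E_n$ for conditional expectation given $\mathcal F_n$.

**Condition 4.** *Local decomposition.* We have $X_0=x_0$ and
$$X_{n+1}=X_n+\eta b(X_n)+\sqrt\eta\,\sigma(X_n)\xi_{n+1}+\rho_{n+1}+\rho'_{n+1},$$
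with all sequences adapted to a filtration $(\mathcal F_n)$. For some $\kappa$ and some $\theta\in(0,1]$,
$$E_n\xi_{n+1}=0,\qquad E_n\xi_{n+1}\xi_{n+1}^T=I,\qquad E_n|\xi_{n+1}|^4\le\kappa,$$
$$E_n\rho_{n+1}=0,\qquad E_n|\rho_{n+1}|^2\le\eta\theta^2V(X_n)^2,\qquad E_n|\rho'_{n+1}|\le\eta\theta V(X_n).$$

The diffusion itself has such a decomposition. If $L^2\eta\le e^{-4}$, the Ito isometry gives $\|Z_s^x-x\|_2\le2L\sqrt s\,V(x)$ for $s\le\eta$. Therefore
$$Z_\eta^x=x+\eta b(x)+\sigma(x)W_\eta+\rho+\rho',\qquad \|\rho\|_2\le2L^2\eta V(x),\quad\|\rho'\|_2\le2L^2\eta^{3/2}V(x),\tag{3.1}$$
where $\rho=\int_0^\eta(\sigma(Z_s)-\sigma(x))dW_s$ and $\rho'=\int_0^\eta(b(Z_s)-b(x))ds$.

**Lemma 2.** *Assume Condition 1, $L^2\eta\le e^{-4}$ and $k\in(0,1/2]$. Suppose that $\theta:=(C_0+\sqrt{dC_0}+4L^2)\eta^k\le1$. Then, on an enlarged probability space, a Markov chain satisfies Condition 4 in each of the following cases.*

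*(a) Condition 3 holds. Here $\kappa=8d^2(\kappa_0+3)$.*

*(b) The strong local error satisfies $E^x|X_1-Z_\eta|\le C_0\eta^{1+k}V(x)$ for all $x$. Here the $\xi_n$ are independent standard Gaussians.*

**Proof** For (b), use (3.1) and add $X_1-Z_\eta$ to $\rho'$.

For (a), let $\Sigma=\mathrm{Cov}\,\Delta$. Apply the pseudo-inverse of $\Sigma^{1/2}$ to $\Delta-E\Delta$, and add an independent standard Gaussian on $\ker\Sigma$. This gives a centered vector $\zeta$ with covariance $I$ such that $\Delta=E\Delta+\Sigma^{1/2}\zeta$. The kurtosis bound, applied coordinatewise, gives $E|\zeta|^4\le8d^2(\kappa_0+3)$.

Centered vectors with covariances $A$ and $B$ are at $L^2$ distance at least $\min_O|A^{1/2}-B^{1/2}O|$, where $O$ ranges over orthogonal matrices [Gel90]. By (3.1) and the polar decomposition, there is an orthogonal $O$, measurable in $x$, with
$$|\Sigma_0^{1/2}-\sqrt\eta\,\sigma(x)O|\le4L^2\eta V(x).$$
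For $\Sigma_0=\eta a(x)$ the left side can be made zero. Also $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|_{op}\le\|\Sigma-\Sigma_0\|_{op}^{1/2}$. The required bounds now hold with
$$\xi=O\zeta,\qquad\rho=(\Sigma^{1/2}-\sqrt\eta\,\sigma(x)O)\zeta,\qquad\rho'=E\Delta-\eta b(x).\qquad\square$$

## 3.2 Removing the Perturbations

**Lemma 3.** *Assume Condition 1 with $L=1$, Condition 4, and $\eta\le1$. For $N\eta\le2$,*
$$E|X_N-\Phi_N(x_0;\xi)|\le C\theta V(x_0).$$

**Proof** Put $D_n=X_n-\Phi_n(x_0;\xi)$ and $A_n=|D_n|^2+\theta^2(1+|X_n|^2)$. Let $A^\circ_{n+1}$ be the value of $A_{n+1}$ when $\rho'_{n+1}$ is omitted. The remaining noise terms are conditionally centered, so expanding the squares gives $E_nA^\circ_{n+1}\le(1+C\eta)A_n$. Moreover,
$$\sqrt{A_{n+1}}\le\sqrt{A^\circ_{n+1}}+\sqrt2\,|\rho'_{n+1}|,\qquad E_n|\rho'_{n+1}|\le C\eta\sqrt{A_n}.$$
Jensen's inequality gives $E\sqrt{A_{n+1}}\le(1+C\eta)E\sqrt{A_n}$. Finally, $\sqrt{A_0}\le\theta V(x_0)$. □

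# Chapter 4. Gaussian Estimates

## 4.1 A Smoothed Martingale Central Limit Theorem

The first lemma combines the stepwise replacement of [Zha18] with a moment expansion as in [CNW22].

**Lemma 4.** *Let $\xi$ have law in $\mathcal M_n(\kappa)$, and let $Y$ be an independent standard Gaussian in $\mathbb R^d$. Then*
$$\mathcal W_2\big(S(\xi)+\sqrt n\,Y,\ N(0,2nI)\big)\le C\lambda.$$

**Proof** If $n<4d$, the distance is at most $\sqrt{2nd}\le3\lambda$. Assume $n\ge4d$.

Let $\bar\xi_i$ be $\xi_i1\{|\xi_i|\le\sqrt n\}$ minus its conditional mean. Orthogonality gives $\|S(\xi)-S(\bar\xi)\|_2\le\sqrt\kappa\le\lambda$. Conditionally on the past,
$$|\bar\xi_i|\le2\sqrt n,\qquad E|\bar\xi_i|^3\le8\lambda,\qquad|\mathrm{Cov}\,\bar\xi_i-I|\le2E|\xi_i|^21\{|\xi_i|>\sqrt n\}\le2\lambda/\sqrt n .$$

Fix $i$, condition on the past, and put $v=2n-i\in[n,2n]$. Let $A=\bar\xi_i/\sqrt v$ and let $B\sim N(0,I/v)$ be independent of $Y$. Denote by $h$ and $g$ the densities of $A+Y$ and $B+Y$ relative to the standard Gaussian law. They are averages of the functions $\ell_w(y)=e^{\langle w,y\rangle-|w|^2/2}$, which satisfy $E\ell_w(Y)\ell_{w'}(Y)=e^{\langle w,w'\rangle}$. Hence
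$$E(h(Y)-g(Y))^2=\sum_{l\ge1}\frac{|EA^{\otimes l}-EB^{\otimes l}|^2}{l!}.$$
The term $l=1$ vanishes, and the term $l=2$ is at most $C\lambda^2n^{-3}$. For the other terms, let $A'$ be an independent copy of $A$. Since $|A|\le2$,
$$\sum_{l\ge3}\frac{|EA^{\otimes l}|^2}{l!}\le E(|A||A'|)^3e^{|A||A'|}\le\big(E|A|^3e^{|A|^2/2}\big)^2\le C\lambda^2n^{-3}.$$
The same bound holds for $B$, because $v\ge4d$ and $d^{3/2}\le\lambda$.

By Jensen's inequality, $g\ge e^{-d/(2v)}\ge e^{-1/8}$. Bounding relative entropy by the $\chi^2$ divergence gives $\mathrm{KL}(A+Y\,|\,B+Y)\le C\lambda^2n^{-3}$. Apply (2.1) and rescale:
$$\mathcal W_2\big(\bar\xi_i+\sqrt v\,Y,\ N(0,(v+1)I)\big)\le C\lambda/n .$$
Averaging over the past, consecutive members of the sequence $\sum_{l\le i}\bar\xi_l+\sqrt{2n-i}\,Y$, $0\le i\le n$, are at distance at most $C\lambda/n$. The triangle inequality completes the proof. □

## 4.2 Stability under Arbitrary Couplings

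Our couplings will not be adapted, so the Ito isometry cannot compare their solutions. The next lemma replaces it. It is related to the Lusin-type estimates of [ABT18], and its proof uses the Gaussian rotation of Maurey and Pisier [Pis86].

**Lemma 5.** *Let $G$ and $\tilde G$ be standard Gaussian vectors of the same dimension, with any joint law. Let $F$ be a $C^1$ vector-valued function, $q\ge4$, and $\Lambda=\|\nabla F(G)\|_{2q}$. Then*
$$\|F(G)-F(\tilde G)\|_2\le C\sqrt q\,\Lambda\,\|G-\tilde G\|_2^{1-2/q}.$$

**Proof** Take an independent standard Gaussian $Y$. For $s\in(0,\pi/2]$ put $G_s=G\cos s+Y\sin s$, and define $\tilde G_s$ with the same $Y$. The vectors $G_s$ and $\partial_sG_s$ are independent standard Gaussians. Integrating along the rotation gives
$$\|F(G)-F(G_s)\|_q\le s\sqrt q\,\Lambda,$$
and likewise for $\tilde G$.

Let $s<\pi/2$ and $w=\tilde G_s-G_s=(\tilde G-G)\cos s$. On the event $\{|G-\tilde G|\le s\}$, adding $tw$ to $G_s$, for $t\in[0,1]$, shifts $Y$ by a vector of length at most $s\cot s\le1$. Condition on $(G,\tilde G)$, change the Gaussian measure, and apply Cauchy–Schwarz. This gives
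$$E\big[1\{|G-\tilde G|\le s\}\,|\nabla F(G_s+tw)|^q\big]\le e^{1/2}\Lambda^q .$$
Now integrate along the segment from $G_s$ to $\tilde G_s$. For larger $s$, use $G_{\pi/2}=\tilde G_{\pi/2}$ instead. We obtain, for every $s>0$,
$$\big\|1\{|G-\tilde G|\le s\}\,(F(G)-F(\tilde G))\big\|_q\le C\sqrt q\,\Lambda\min(s,1).\tag{4.1}$$

We may assume $\delta=\|G-\tilde G\|_2>0$. Put $s_l=2^l\delta$. Let $\pi_0$ be the probability that $|G-\tilde G|\le s_0$, and let $\pi_l$ be the probability that $s_{l-1}<|G-\tilde G|\le s_l$. Then $\sum_ls_l^2\pi_l\le5\delta^2$. By (4.1) and two applications of Hölder's inequality,
$$\begin{aligned}E|F(G)-F(\tilde G)|^2&\le Cq\Lambda^2\sum_l\min(s_l,1)^2\pi_l^{1-2/q}\\&\le Cq\Lambda^2(5\delta^2)^{1-2/q}\Big(\sum_l\min(s_l,1)^qs_l^{2-q}\Big)^{2/q}.\end{aligned}$$
The last sum is at most $\sum_l\min(s_l^2,s_l^{-2})\le3$. □

**Lemma 6.** *Let $L=1$, $q\ge4$ and $H=n\eta\le1/(2q)$. For any coupling of two standard Gaussian vectors in $(\mathbb R^d)^n$,*
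$$\|R_n(x;G)-R_n(x;\tilde G)\|_2\le CqH\,V(x)\,\|G-\tilde G\|_2^{1-2/q}.$$

**Proof** By mollification and Fatou's lemma, we may assume that $b$ and $\sigma$ are $C^1$. This preserves their Lipschitz constants and changes their values at zero arbitrarily little.

Fix $i$ and let $Y_l=\partial\Phi_l/\partial u_i$ at $u=G$. Then $Y_i=\sqrt\eta\,\sigma(\Phi_{i-1})$. For $l>i$, column by column,
$$Y_l-Y_{l-1}=\eta\nabla b(\Phi_{l-1})Y_{l-1}+\sqrt\eta\,\big(\nabla\sigma(\Phi_{l-1})Y_{l-1}\big)G_l .$$
View the $\sqrt\eta\,G_l$ as Brownian increments. Inequality (2.2) gives
$$\|Y_l-Y_i\|_{2q}^2\le Cq\eta\sum_{i\le l'<l}\|Y_{l'}\|_{2q}^2.$$
Since $qH\le1$, Gronwall's inequality yields $\|Y_n-Y_i\|_{2q}\le C\sqrt{qH}\,\|Y_i\|_{2q}$. The same argument for $\Phi$ yields $\|\Phi_l-x\|_{2q}\le C\sqrt{qH}\,V(x)$. Therefore
$$\frac{\partial R_n}{\partial u_i}=(Y_n-Y_i)+\sqrt\eta\,\big(\sigma(\Phi_{i-1})-\sigma(x)\big)$$
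has $L^{2q}$ norm at most $C\sqrt{qH\eta}\,V(x)$. Summing squares over $i$ gives $\|\nabla_uR_n\|_{2q}\le C\sqrt q\,H\,V(x)$. Apply Lemma 5. □

# Chapter 5. Error on a Finite Time Interval

In this chapter $L=1$, $\eta\le e^{-4}$ and $q=\log(1/\eta)$. Let $J\ge0$ be the largest integer with $2^J\eta\le1/(2q)$. Then $J+1\le2q$.

## 5.1 A Dyadic Coupling

Working on all dyadic scales is the idea of Komlós, Major and Tusnády [KMT75], brought to SDE approximation by Davie [Dav14]. We build the coupling upward from single steps. At each doubling, the discrepancy of the first half is absorbed into the second half at a cost in relative entropy, a device also used in [AC24]. We then restore the Gaussian law, treating the sum and its orthogonal complement separately.

**Proposition 1.** *Let $0\le j\le J$, $n=2^j$ and $H=n\eta$. Every $\xi$ with law in $\mathcal M_n(\kappa)$ can be coupled with a standard Gaussian $G\in(\mathbb R^d)^n$ so that, for all $x$,*
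$$\|S(\xi)-S(G)\|_2\le e_j,\tag{5.1}$$
$$\|R_n(x;\xi)-R_n(x;G)\|_2\le t_j\sqrt{\eta H}\,V(x),\tag{5.2}$$
$$|ER_n(x;\xi)-ER_n(x;G)|\le t_j\sqrt\eta\,H\,V(x).\tag{5.3}$$
*Here $e_j\le C\lambda q$ and $t_j\le C\lambda q^3$.*

**Proof** We use induction on $j$. Since $R_1(x;u)=\eta b(x)$, an independent coupling gives $e_0=2\lambda$ and $t_0=0$.

Suppose the estimates hold at level $j<J$. The couplings can be selected measurably as functions of the law of $\xi$, by the Jankov–von Neumann theorem. Indeed, (5.3) depends only on that law, and (5.1)–(5.2) are closed conditions on the joint law.

*Step 1: joining two halves.* Write a sequence of length $2n$ as $\xi=(\xi',\xi'')$. Couple $\xi'$ with $G'$ by the induction hypothesis, and let $\mathcal F$ be the sigma-field generated by $(\xi',G')$. The conditional law of $\xi''$ given $\xi'$ lies in $\mathcal M_n(\kappa)$. Given $\mathcal F$, draw $(\xi'',G'')$ from the coupling selected for that law.

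Then $G''$ is independent of $\mathcal F$, and $G=(G',G'')$ is standard Gaussian. Put
$$D'=S(\xi')-S(G'),\quad D''=S(\xi'')-S(G''),\quad y=\Phi_n(x;\xi'),\quad z=\Phi_n(x;G').$$
The induction hypothesis and Lemma 1 give
$$\|y-z\|_2\le\sqrt\eta\,(e_j+\sqrt H\,t_j)V(x),\qquad\|V(y)\|_2\le(1+C\sqrt H)V(x).$$
By the definition of the remainder,
$$R_{2n}(x;\xi)-R_{2n}(x;G)=A+B+U+F,$$
where
$$\begin{aligned}A&=R_n(x;\xi')-R_n(x;G'),&U&=\Phi_n(y;G'')-\Phi_n(z;G'')-(y-z),\\B&=R_n(y;\xi'')-R_n(y;G''),&F&=\sqrt\eta\,(\sigma(y)-\sigma(x))D''.\end{aligned}$$

The variable $A$ is $\mathcal F$-measurable, so it is orthogonal to $B-E[B|\mathcal F]$. Applying (5.2) and (5.3) conditionally at the point $y$ gives
$$\|A+B\|_2\le(\|A\|_2^2+\|B\|_2^2)^{1/2}+\|E[B|\mathcal F]\|_2\le(1+C\sqrt H)\,t_j\sqrt{2\eta H}\,V(x).$$
Lemma 1 gives $\|U\|_2\le C\sqrt H\|y-z\|_2$ and $|EU|\le CH\|y-z\|_2$. Also $EF=0$ and $\|F\|_2\le Ce_j\sqrt{\eta H}\,V(x)$. With $t'=(1+C\sqrt H)t_j+Ce_j$, we conclude that
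$$\|R_{2n}(x;\xi)-R_{2n}(x;G)\|_2\le t'\sqrt{2\eta H}\,V(x),\tag{5.4}$$
$$|ER_{2n}(x;\xi)-ER_{2n}(x;G)|\le t'\sqrt\eta\,(2H)\,V(x).\tag{5.5}$$

*Step 2: correcting the sum.* The sum error is now $D'+D''$. Left alone, it would grow by a factor $\sqrt2$ at each level. Let $\hat G$ be obtained from $G$ by adding $D'/n$ to every entry of the second half. Then
$$\|\hat G-G\|_2\le e_j/\sqrt n,\qquad S(\hat G)=S(\xi')+S(G'').$$
Given $\mathcal F$, the second half of $\hat G$ is a standard Gaussian shifted by a vector of squared length $|D'|^2/n$. The first half is standard Gaussian. The chain rule and data processing therefore give
$$\mathrm{KL}(\hat G\,|\,N(0,I))\le e_j^2/(2n).\tag{5.6}$$

Decompose $\hat G=\hat G_\parallel+\hat G_\perp$, where $\hat G_\parallel$ is the orthogonal projection onto constant sequences. This projection carries the same information as $S(\hat G)$.

By (5.6) and the chain rule, the conditional law of $\hat G_\perp$ given $\hat G_\parallel$ has mean relative entropy at most $e_j^2/(2n)$ with respect to the standard Gaussian on the complement. Apply (2.1) conditionally on $\hat G_\parallel$. We obtain a standard Gaussian $\tilde G_\perp$ on the complement, independent of $\hat G_\parallel$, with
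$$\|\tilde G_\perp-\hat G_\perp\|_2\le e_j/\sqrt n .$$

Lemma 4 applies to $S(\hat G)$, because $S(G'')\sim N(0,nI)$ is independent of $\xi'$. Using only $\hat G_\parallel$ and fresh randomness, we can thus draw a standard Gaussian $\tilde G_\parallel$ on the constant sequences with
$$\|S(\tilde G_\parallel)-S(\hat G)\|_2\le C\lambda .$$
By construction $\tilde G_\parallel$ is independent of $\tilde G_\perp$. Hence $\tilde G=\tilde G_\parallel+\tilde G_\perp$ is standard Gaussian. Since $S(\xi)-S(\hat G)=D''$,
$$\|S(\xi)-S(\tilde G)\|_2\le e_j+C\lambda,\qquad\|G-\tilde G\|_2\le C(e_j+\lambda)/\sqrt n .\tag{5.7}$$
None of these choices depends on $x$.

*Step 3: the effect on the remainder.* Apply Lemma 6 to $G$ and $\tilde G$. We have $e_j+\lambda\ge1$, $n^{1/q}\le\eta^{-1/q}=e$ and $H/\sqrt n=\sqrt{\eta H}$. So (5.7) gives
$$\|R_{2n}(x;G)-R_{2n}(x;\tilde G)\|_2\le Cq(e_j+\lambda)\sqrt{\eta H}\,V(x).$$
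Estimate (5.5) is unchanged when $G$ is replaced by $\tilde G$, since they have the same law. Together with (5.4) and (5.7), this shows that $(\xi,\tilde G)$ is a coupling at level $j+1$, with
$$e_{j+1}=e_j+C\lambda,\qquad t_{j+1}=\big(1+C\sqrt{2^j\eta}\,\big)t_j+Cq(e_j+\lambda).$$
Finally, $\sum_{j<J}\sqrt{2^j\eta}\le C$ and $J\le2q$. Hence $e_j\le C\lambda q$ and $t_j\le C\lambda q^3$. □

## 5.2 Extending to Time Intervals of Unit Order

**Proposition 2.** *Let $N\eta\le2$, let $\xi$ have law in $\mathcal M_N(\kappa)$, and let $G$ be standard Gaussian. Then*
$$\mathcal W_2\big(\Phi_N(x;\xi),\Phi_N(x;G)\big)\le C\kappa^{3/4}\sqrt\eta\,\log^3(1/\eta)\,V(x).$$

**Proof** Split the steps into at most $8q$ blocks of length $2^J$ and at most $J$ shorter blocks of dyadic length. Apply Proposition 1 to the blocks in turn, each time conditionally on all earlier blocks. The resulting $G$ is standard Gaussian.

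Let $y_l$ and $z_l$ be the states driven by $\xi$ and $G$ at the start of block $l$, and let $H_l$ be its duration. Write $\Phi$ for the Euler map over that block. Then
$$y_{l+1}-z_{l+1}=(y_l-z_l)+B_l+U_l,\qquad B_l=\Phi(y_l;\xi)-\Phi(y_l;G),$$
where $U_l$ is as in Lemma 1. Conditionally on the earlier blocks, Proposition 1 gives
$$E|B_l|^2\le C\lambda^2\eta\,(q^2+q^6H_l)V(y_l)^2,\qquad|EB_l|\le C\lambda q^3\sqrt\eta\,H_lV(y_l).$$
Lemma 1 controls $U_l$ and gives $EV(y_l)^2\le CV(x)^2$. Expand the square and apply Young's inequality to the cross term:
$$E|y_{l+1}-z_{l+1}|^2\le(1+CH_l)E|y_l-z_l|^2+C\lambda^2\eta\,(q^2+q^6H_l)V(x)^2 .$$
There are at most $10q$ blocks, and $\sum_lH_l\le2$. Gronwall's inequality gives the result. □

# Chapter 6. A Global Weak Error Result

## 6.1 The Upper Bound

To pass to infinite time we use the telescoping sum of [Mil94, Tou19] over windows of many steps, as in [SS24, LWY26].

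**Theorem 1.** *Assume Conditions 1, 2 and 4, and let $L^2\eta\le e^{-4}$. Suppose that $M=\sup_nEV(X_n)$ is finite. Then, for every Lipschitz $f$ and every $N\ge0$,*
$$|Ef(X_N)-E^{x_0}f(Z_{N\eta})|\le CKMM_1(f)\Big(1+\frac{L^2}m\Big)\Big(\theta+L\kappa^{3/4}\sqrt\eta\,\log^3\frac1\eta\Big),$$
*where $C$ is universal. In particular, if Condition 3 with $k=1/2$ holds in place of Condition 4, the error is $O(\sqrt\eta\log^3(1/\eta))$ for small $\eta$, uniformly in $N$.*

**Proof** Replace $(b,\sigma,\eta,m)$ by $(b/L^2,\sigma/L,L^2\eta,m/L^2)$. This rescales time, leaves the chain unchanged, and preserves Condition 4. It is therefore enough to treat $L=1$. Put $\varepsilon=\theta+\lambda\sqrt\eta\log^3(1/\eta)$ and $n_*=\lceil1/\eta\rceil$.

Fix $n$ and $0\le s\le n_*$, and condition on $\mathcal F_n$. We make three comparisons.

- Lemma 3 compares $X_{n+s}$ with the Euler recursion started at $X_n$ and driven by $\xi_{n+1},\dots,\xi_{n+s}$.
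- The conditional law of this noise lies in $\mathcal M_s(\kappa)$. Proposition 2 compares the recursion with its Gaussian version.
- By (3.1), the diffusion sampled on the grid satisfies Condition 4 with Gaussian noise and parameter $2\sqrt\eta$ in place of $\theta$. Lemma 3 compares it with the Gaussian recursion.

Consequently, for every Lipschitz $g$,
$$|E_ng(X_{n+s})-P_{s\eta}g(X_n)|\le C\varepsilon M_1(g)V(X_n).\tag{6.1}$$

Let $N_l=\max(N-ln_*,0)$ and $g_l=P_{(N-N_l)\eta}f$. Then
$$Ef(X_N)-P_{N\eta}f(x_0)=\sum_{l:\,N_l>0}E\big[g_l(X_{N_l})-P_{(N_l-N_{l+1})\eta}\,g_l(X_{N_{l+1}})\big].$$
When $N_l>0$ we have $(N-N_l)\eta\ge l$, so $M_1(g_l)\le Ke^{-ml}M_1(f)$. Apply (6.1) to each term and use $\sum_{l\ge0}e^{-ml}\le1+1/m$. The final assertion follows from Lemma 2(a). □

If the $\xi_n$ are conditionally standard Gaussian, the second comparison is unnecessary and the last factor becomes $\theta+L\sqrt\eta$. By Lemma 2(b), this recovers the rate of [Tou19, Theorem 1] for every $k\le1/2$.

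The bound on $M$ can be checked from the diffusion alone. The proof uses $EV(X_n)$ only for $n<N$. If the coefficient of $MM_1(f)$ in the theorem is at most $1/2$, induction with $f=V$ gives $M\le2\sup_tEV(Z_t)$.

## 6.2 Optimality of the Exponent

**Proposition 3.** *Let $d=1$ and $dZ_t=-Z_tdt+dW_t$. Fix an integer $r\ge4$. There is $c_r>0$ such that, for every $\eta\le1$, some Markov chain has the following properties.*

1. *From every starting point, its first $r$ one-step moments equal those of $Z_\eta$.*
2. *For every $N\ge1$, $\mathcal W_1(X_N,Z_{N\eta})\ge c_r\sqrt\eta$.*

Such a chain satisfies Condition 3 with $C_0=0$ and $\kappa_0=3$.

**Proof** Let $U$ be the sum of $r+1$ independent uniform variables on $[-1/2,1/2]$, and let $B$ be its density, a B-spline. The Fourier transform of $B$ vanishes to order $r+1$ at the nonzero multiples of $2\pi$. Poisson summation gives the classical identity
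$$\sum_{i\in\mathbb Z}(i-t)^lB(i-t)=EU^l,\qquad t\in\mathbb R,\quad0\le l\le r.\tag{6.2}$$

The vector of the first $r$ standard Gaussian moments is interior to the convex hull of $\{(y,\dots,y^r):y\in\mathbb R\}$. This is because a nonzero nonnegative polynomial has positive Gaussian mean. Hence, for some small $\epsilon\in(0,1]$, there is a finitely supported $Y$, independent of $U$, such that $Y+\epsilon U$ has these moments.

Put $s^2=(1-e^{-2\eta})/2$ and $h=\epsilon s$. From the state $x$, draw $Y$, set $t=(e^{-\eta}x+sY)/h$, and move to $hi$ with probability $B(i-t)$. By (6.2), the new state has the same first $r$ moments as $e^{-\eta}x+s(Y+\epsilon U)$. These are the moments of $Z_\eta^x$.

The function $f(x)=\mathrm{dist}(x,h\mathbb Z)$ is $1$-Lipschitz, and $f(X_N)=0$ for $N\ge1$. The variable $Z_{N\eta}$ is Gaussian with standard deviation at least $s\ge h$. Thus $Ef(Z_{N\eta})$ is at least a universal positive multiple of $h$, and $h\ge\epsilon\sqrt\eta/2$. □

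# Chapter 7. Optimization Error

## 7.1 The Optimization Bound

Let $\mathcal A$ be the generator of $Z_t$. We use the expected sub-optimality bound of [EMS18], restated in [Tou19, Proposition 4]. Suppose that $f$ has a minimizer $x^*$ and an $M_2(f)$-Lipschitz gradient. Suppose also that $p\propto e^{-\gamma f}$ is invariant and that $\mathcal A|x|^2\le-\alpha|x|^2+\beta$ with $\alpha,\beta>0$. Then
$$p(f)-f(x^*)\le\frac d{2\gamma}\log\frac{e\gamma\beta M_2(f)}{d\alpha}.\tag{7.1}$$

**Theorem 2.** *Assume the hypotheses of Theorem 1 and of (7.1), and put $d_0=\int|x_0-y|\,p(dy)$. For every $N$,*
$$\begin{aligned}Ef(X_N)-f(x^*)\le{}&CKMM_1(f)\Big(1+\frac{L^2}m\Big)\Big(\theta+L\kappa^{3/4}\sqrt\eta\,\log^3\frac1\eta\Big)\\&+KM_1(f)e^{-mN\eta}d_0+\frac d{2\gamma}\log\frac{e\gamma\beta M_2(f)}{d\alpha}.\end{aligned}$$

**Proof** Follow the decomposition of [Tou19]:
$$Ef(X_N)-f(x^*)=\big[Ef(X_N)-P_{N\eta}f(x_0)\big]+\big[P_{N\eta}f(x_0)-p(f)\big]+\big[p(f)-f(x^*)\big].$$
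Theorem 1 bounds the first term, and (7.1) bounds the third. By invariance, the second equals $\int(P_{N\eta}f(x_0)-P_{N\eta}f(y))\,p(dy)$, which Condition 2 bounds as stated. □

## 7.2 Example: Random Signs and Stochastic Gradients

For a diffusion and objective as in Theorem 2, consider
$$X_{n+1}=X_n+\eta\hat b_{n+1}+\sqrt\eta\,\sigma(X_n)\xi_{n+1}.$$
Let $\xi_{n+1}$ be uniform on $\{-1,1\}^d$ given the past. Let $\hat b_{n+1}$ be a conditionally unbiased estimate of $b(X_n)$ with conditional mean squared error at most $c^2V(X_n)^2$, for some $c>0$.

For small $\eta$, Condition 4 holds with $\kappa=d^2$, $\theta=c\sqrt\eta$ and $\rho'=0$. Dissipativity bounds the moments of $Z_t$, so the remark after Theorem 1 bounds $M$ uniformly in $\eta$. With the problem parameters fixed, the first two terms of Theorem 2 are below $\epsilon$ after
$$N=O\big(\epsilon^{-2}\log^7(1/\epsilon)\big)$$
steps, taking $\eta$ of order $\epsilon^2\log^{-6}(1/\epsilon)$. The bound of [Tou19] does not apply here, because the strong local error has order $\sqrt\eta$ wherever $\sigma\ne0$.

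# Chapter 8. Conclusion

For Lipschitz diffusions with Wasserstein decay, the mean, covariance and kurtosis of one step, together with a moment bound on the chain, control the weak error for all time. The resulting exponent $1/2$ is optimal over Lipschitz objectives, and it requires neither ellipticity nor further smoothness.

Two questions remain. We do not know whether the factor $\log^3(1/\eta)$ can be removed. We also do not know whether, for degenerate noise, bounded kurtosis can be weakened to the absolute bound $E|\Delta|^4=O(\eta^2)$ at the same rate.

# Bibliography

[ABT18] L. Ambrosio, E. Bruè and D. Trevisan, *Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces*, Adv. Math. 339 (2018).

[AC24] J. Altschuler and S. Chewi, *Shifted composition III: local error framework for KL divergence*, arXiv preprint (2024).

[BJL26] J. Blanchet, J. Jin and H. Liu, *Exact simulation of multivariate diffusions and bridges*, arXiv:2610.11330 (2026).

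[CDO21] D. Crisan, P. Dobson and M. Ottobre, *Uniform in time estimates for the weak error of the Euler method for SDEs and a pathwise approach to derivative estimates for diffusion semigroups*, Trans. Amer. Math. Soc. 374 (2021).

[CNW22] H.-B. Chen and J. Niles-Weed, *Asymptotics of smoothed Wasserstein distances*, Potential Anal. 56 (2022).

[CYBJ20] X. Cheng, D. Yin, P. Bartlett and M. Jordan, *Stochastic gradient and Langevin processes*, ICML, 2020.

[Dav14] A. Davie, *KMT theory applied to approximations of SDE*, Stochastic Analysis and Applications 2014, Springer.

[DJ13] K. Debrabant and E. Jakobsen, *Semi-Lagrangian schemes for linear and fully non-linear diffusion equations*, Math. Comp. 82 (2013).

[EMS18] M. Erdogdu, L. Mackey and O. Shamir, *Global non-convex optimization with discretized diffusions*, NeurIPS, 2018.

[Gel90] M. Gelbrich, *On a formula for the L² Wasserstein metric between measures on Euclidean and Hilbert spaces*, Math. Nachr. 147 (1990).

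[KMT75] J. Komlós, P. Major and G. Tusnády, *An approximation of partial sums of independent RV's, and the sample DF. I*, Z. Wahrsch. Verw. Gebiete 32 (1975).

[Kry00] N. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields 117 (2000).

[LWME19] X. Li, D. Wu, L. Mackey and M. Erdogdu, *Stochastic Runge–Kutta accelerates Langevin Monte Carlo and beyond*, NeurIPS, 2019.

[LWY26] W. Lyu, X. Wang and B. Yang, *A unified framework for Wasserstein convergence of ULMC methods beyond log-concavity: old and new*, arXiv:2609.20713 (2026).

[Mil94] G. Milstein, *Numerical integration of stochastic differential equations*, Springer, 1994.

[Pis86] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, 1986.

[PP23] G. Pagès and F. Panloup, *Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds*, Ann. Appl. Probab. 33 (2023).

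[PR20] A. Picarelli and C. Reisinger, *Probabilistic error analysis for some approximation schemes to optimal control problems*, Systems Control Lett. 137 (2020).

[SS24] K. Schuh and I. Souttar, *Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems*, arXiv preprint (2024).

[Tal90] D. Talay, *Second-order discretization schemes of stochastic differential systems for the computation of the invariant law*, Stochastics Stochastics Rep. 29 (1990).

[Tal96] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal. 6 (1996).

[Tou19] A. Toulis, *Discretized diffusions and their applications in global non-convex optimization*, M.Sc. thesis, University of Toronto, 2019.

[Zak67] M. Zakai, *Some moment inequalities for stochastic integrals and for solutions of stochastic differential equations*, Israel J. Math. 5 (1967).

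[Zha18] A. Zhai, *A high-dimensional CLT in W₂ distance with near optimal convergence rate*, Probab. Theory Related Fields 170 (2018).
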